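# Multi-Grid Methods with Observed Transition Matrices: Level-Independent Convergence under an Overlap Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-grid observation one trajectory is recorded on several grids, with longer sampling times on the coarser ones, and the counted transition matrices serve as coarse-grid operators. We prove that this leads to convergent multi-grid methods under an overlap condition: points of the same cell must have transition laws that are close in total variation. The process may be any Markov chain with an invariant probability measure, reversible or not. If these distances and the normalized sampling errors are below an absolute constant, a W-cycle for the discounted value function contracts at a rate independent of the number of grids. A summability condition gives the same for the V-cycle. If, in addition, the controls are hard to tell apart within one coarsest sampling time, the Bellman equation is solved from every initial guess at a level-independent rate. The conditions are verified for uniformly elliptic, drift-controlled diffusions on the torus with a suitable coarsest grid. No constant depends on the smoothness of the coefficients.

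## 1 Introduction

A controlled diffusion sampled with time step $\tau$ on a grid of cells gives a Markov Decision Problem whose transition matrices can be learned by counting. Value iteration for this problem needs of the order of $1/\tau$ sweeps for each digit of accuracy. To remove this slowdown, Pareigis ([1], 1996) proposed to count transitions on a whole hierarchy of grids and sampling times, and to use the observed matrices in a multi-grid method. He gave a consistency condition for each single grid and reported fast convergence on an example. He did not prove convergence of the multi-grid iteration, and noted that observed coarse-grid corrections can fail.

The usual theory does not settle the question. The matrices are not symmetric, they are not Galerkin products of each other, and the Bellman equation is not differentiable. The smoothness of the observed system is unknown.

We show that one quantity controls the method. It is the largest total variation distance $\delta_l$ between the transition laws of two points in the same cell of grid $l$. Let the grids be nested. Let successive sampling times have integer ratios at most 4, with no two successive ratios equal to 1. For converged counts we prove the following.

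- For every Markov chain with an invariant probability measure, a W-cycle has contraction number at most $C\max_l\sqrt{\delta_l}$, and a V-cycle at most $C\sum_l\sqrt{\delta_l}$, whenever these bounds are small. The constant $C$ is absolute. It does not depend on the chain, the discount or the number of grids (Theorem 9).
- If the controls also have small $\chi^2$-divergence over the coarsest sampling time, the Bellman equation on the *finest* grid is solved from every initial guess at a rate comparable to that of value iteration on the *coarsest* grid (Theorem 10).
- Both results apply to uniformly elliptic diffusions on the torus with controlled drift and a suitable coarsest grid. In particular they cover V-cycles with the sampling times proposed in [1] (Corollary 11).

The theorems also hold for matrices counted along a sufficiently long stationary ergodic trajectory. To our knowledge these are the first level-independent multi-grid bounds for non-divergence diffusions, with or without control, whose constants involve no regularity of the coefficients.

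Section 2 describes the control problem. Section 3 gives the model for the observed process and the basic inequality, and section 4 treats the counted matrices. The linear cycles are analysed in section 5 and the Bellman equation in section 6. Section 7 contains examples.

## 2 Controlled Diffusion Processes

On the torus $\Omega=\mathbb R^d/\mathbb Z^d$ consider

$$d\xi=b(\xi,u)\,dt+\sigma(\xi)\,dw,\tag{1}$$

with $u$ in a finite set $U$. The cost $\mathbb E\int_0^\infty e^{-\beta t}r(\xi,u)\,dt$ is to be minimized, where $\beta>0$. The functions $b$ and $r$ are bounded and measurable, and

$$|b|\le B,\qquad \nu I\le\sigma\sigma^T\le\nu^{-1}I.\tag{2}$$

We take $\sigma$ continuous, so that (1) has a unique solution in law. Its modulus of continuity is never used.

The control is held constant on intervals of length $\tau$. This gives one-step kernels $K_u(x,\cdot)$ and the discount factor $\bar\gamma=e^{-\beta\tau}$. During observation the controls $u_0,u_1,\dots$ are drawn independently and uniformly. The samples $X_i=\xi(i\tau)$ then form a Markov chain with kernel

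$$K=|U|^{-1}\sum_{u\in U}K_u .$$

Unless (1) is mentioned, **$\Omega$ is from now on any measurable space, the $K_u$ are any Markov kernels, $\bar\gamma\in(0,1)$, and $\pi$ is an invariant probability measure of $K$.** Evaluation of a fixed policy is the case $|U|=1$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $C$ for absolute constants that may change from line to line.

## 3 A Model for Observation on Several Grids

Let $\Omega_0,\dots,\Omega_k$ be finite partitions of $\Omega$, each refining the previous one, with $\pi_l:=\min_{A\in\Omega_l}\pi(A)>0$. Grid $l$ is sampled every $n_l$ steps. Throughout we assume

$$n_k=1,\qquad m_l:=n_{l-1}/n_l\in\{1,2,3,4\},\qquad m_lm_{l+1}\ge2.\tag{3}$$

Let $H_l$ be the space of functions that are constant on the cells of $\Omega_l$. Let $\Pi_l$ be the orthogonal projection of $L^2(\pi)$ onto $H_l$, and $Q_l=I-\Pi_l$.

**Definition 1** *The observed matrices are $P_l=\Pi_lK^{n_l}$ on $H_l$ and $P^u=\Pi_kK_u$ on $H_k$.*

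Thus $P_l(A,A')$ is the stationary probability of being in $A'$ after $n_l$ steps, given a start in $A$. The points of a cell are weighted by $\pi$, whereas the model in [1] uses Lebesgue measure. It is the weighting by $\pi$ that counting produces (see Bayraktar, Kara [2], 2023), and our proofs depend on it.

**Definition 2** *The overlap defect $\delta_l$ and the control strength $\chi$ are given by*

$$\delta_l=\max_{A\in\Omega_l}\ \sup_{x,y\in A}\ \sup_{E}\,|K^{n_l}(x,E)-K^{n_l}(y,E)|,$$

$$\chi^2=\sup_{x,u}\int\Big(\frac{dK_u(x,\cdot)}{dK(x,\cdot)}-1\Big)^2dK(x,\cdot).$$

For (1) we use cubes of side $h_l=2^{-l}h_0$ and write $\Delta t_l=n_l\tau$.

**Proposition 3** *Assume (1), (2) and $\Delta t_0\le1$. Then $K$ has a unique invariant probability measure. There are $\alpha,C_*>0$, depending only on $d,\nu,B$, with*

$$\delta_l\le C_*\big(h_l/\sqrt{\Delta t_l}\big)^\alpha,\qquad \chi^2\le C_*\tau .$$

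*Moreover, $\pi_0$ has a positive lower bound depending only on $d,\nu,B,h_0$.*

*Proof.* Given the sequence of controls, $\xi$ is a diffusion with bounded time-dependent drift. We use two known facts about such diffusions, with constants depending only on $d,\nu,B$.

- By Krylov, Safonov ([3], 1980), the laws of $\xi(t)$ started from $x$ and from $y$ are at total variation distance at most $\mathrm{const}\cdot(|x-y|/\sqrt t)^\alpha$, for $t\le1$.
- By the support theorem (Bass [4], 1998, section I.8), from any start and for $1\le t\le2$, the point $\xi(t)$ lies in any given ball of radius $h$ with probability at least $c(h)>0$.

Averaging over the controls gives the bound on $\delta_l$. The two facts together show that some power of $K$ is a strict contraction in total variation. Hence $\pi$ exists and is unique, and the second fact bounds $\pi_0$.

By Girsanov's theorem, the density of $K_u(x,\cdot)$ with respect to $K_{u'}(x,\cdot)$ has second moment at most $e^{4B^2\tau/\nu}$. Convexity of the $\chi^2$-divergence gives $\chi^2\le e^{4B^2\tau/\nu}-1$. ∎

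We now introduce the norms for the analysis. Fix any $\gamma\in(0,1)$ and put, for integers $t\ge0$,

$$T_t=(\gamma K)^t,\qquad S_l=T_{n_l},\qquad \omega_l=(1-\gamma^{2n_l})^{1/2},$$

$$|f|_t^2=\|f\|^2-\|T_tf\|^2,\qquad \|f\|_l=\sup_{j\ge1}\frac{|f|_{jn_l}}{\sqrt{jn_l}} .$$

Since $K$ is a contraction on $L^2(\pi)$, both $|\cdot|_t$ for $t\ge1$ and $\|\cdot\|_l$ are norms. For reversible $K$ one gets the energy norm $\|f\|_k^2=\langle f,(I-\gamma^2K^2)f\rangle$. The definitions give

$$|f|_{t+t'}^2=|f|_t^2+|T_tf|_{t'}^2,\qquad \omega_l\|f\|\le|f|_{n_l}\le\|f\|,\tag{4}$$

$$\|f\|_{l-1}\le\|f\|_l\le\|f\|/\sqrt{n_l},\qquad |f|_t^2\le(t+n_l)\|f\|_l^2.\tag{5}$$

The first lemma says that rounding to cells costs little compared with the noise of the process.

**Lemma 4** *If $\delta_l\le1/4$, then $\|Q_lS_lf\|\le2\sqrt{\delta_l}\,|f|_{n_l}$ for all $f\in L^2(\pi)$. This also holds for $\gamma=1$.*

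*Proof.* Let $\mu,\mu'$ be the $n_l$-step laws from two points $x,y$ of one cell. Put $D=\mu f-\mu'f$ and $\bar f=(\mu f+\mu'f)/2$. By Cauchy–Schwarz,

$$D^2=\Big(\int(f-\bar f)\,d(\mu-\mu')\Big)^2\le2\delta_l\big(\mathrm{Var}_\mu f+\mathrm{Var}_{\mu'}f+D^2/2\big).$$

Hence $D^2\le4\delta_l(\mathrm{Var}_\mu f+\mathrm{Var}_{\mu'}f)$. Draw a cell according to $\pi$, and draw $x,y$ independently from $\pi$ conditioned on it. Then $\mathbb ED^2=2\|Q_lK^{n_l}f\|^2$. By invariance, $\mathbb E\,\mathrm{Var}_\mu f=\|f\|^2-\|K^{n_l}f\|^2$. Multiplication by $\gamma^{2n_l}$ finishes the proof. ∎

The second lemma says that successive rounding errors add up in squares, as independent errors would. We measure a perturbation on grid $l$ by

$$[q]_l=\|Q_lq\|+\|\Pi_lq\|/\omega_l .$$

**Lemma 5** *Let $\delta_l\le1/4$ and $x_{i+1}=S_lx_i+q_i$ in $L^2(\pi)$ for $0\le i<j$. Put $R^2=\sum_{i<j}[q_i]_l^2$. Then*

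*(a) $\|x_j-S_l^jx_0\|\le2R$;*

*(b) $\big(\sum_{i<j}|x_i|_{n_l}^2\big)^{1/2}$ differs from $|x_0|_{jn_l}$ by at most $3R$;*

*(c) if $x_j=x_0$, then $|x_0|_{pjn_l}\le6\sqrt p\,R$ for every integer $p\ge1$.*

*Proof.* Drop the index $l$ and write $|\cdot|=|\cdot|_{n_l}$. By Lemma 4 and (4),

$$|\langle Sz,q\rangle|\le\|QSz\|\,\|Qq\|+\|z\|\,\|\Pi q\|\le|z|\,[q].$$

Since $\|Sz\|^2=\|z\|^2-|z|^2$ and $\|q\|\le[q]$, we obtain the basic inequality

$$\|Sz+q\|^2+\tfrac12|z|^2\le\|z\|^2+3[q]^2.\tag{6}$$

Apply (6) to $z_i=x_i-S^ix_0$ and sum over $i$. This gives $\|z_j\|^2+\frac12\sum_{i<j}|z_i|^2\le3R^2$, which proves (a). It also proves (b), because $\sum_{i<j}|S^ix_0|^2=|x_0|_{jn_l}^2$ by (4).

If $x_j=x_0$, summing (6) with $z=x_i$ gives $\sum_{i<j}|x_i|^2\le6R^2$. Repeat the sequence $p$ times and apply (b) to get (c). ∎

## 4 Identification by Multi-Grid Observation

Let $M$ steps be observed, where $n_0$ divides $M$, and put $M_l=M/n_l$.

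---

1. **for** $l=0$ to $k$, using the pairs $(X_{in_l},X_{(i+1)n_l})$, $i<M_l$, **do** {
2. &emsp; $\hat P_l(A,A'):=$ the fraction of the pairs starting in $A$ that end in $A'$
3. &emsp; **if** $l<k$, $\hat\Pi_lf(A):=$ the mean of $f\in H_{l+1}$ over the starting points in $A$ }
4. **for** $u\in U$, using the steps with control $u$ on grid $k$, form the transition frequencies $\hat P^u(A,A')$ and the mean discounted one-step costs $\rho^u(A)$

---

Only one matrix is kept on each coarse grid. The scheme in [1] keeps one for every sequence of $n_l$ controls.

The analysis allows $\hat P_l,\hat P^u$ to be any stochastic matrices, and $\hat\Pi_l:H_{l+1}\to H_l$ to be any linear map that is the identity on $H_l$. For $f\in H_l$ put

$$\mathrm{sd}_l(f)^2=\sum_A\pi(A)\,\mathrm{Var}_{P_l(A,\cdot)}f=\|f\|^2-\|P_lf\|^2 .$$

**Definition 6** *The sampling error $s_l\in[0,\infty]$ is the least number such that*

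- *$\|(\hat P_l-P_l)f\|\le s_l\,\mathrm{sd}_l(f)$ on $H_l$;*
- *$\|(\hat\Pi_l-\Pi_l)f\|\le s_l\|f\|$ on $H_{l+1}$, if $l<k$;*
- *$\big\|\max_u|(\hat P^u-P^u)f|\big\|\le s_l\,\mathrm{sd}_k(f)$ on $H_k$, if $l=k$.*

*The total defect of grid $l$ is $\varepsilon_l=2\sqrt{\delta_l}+2s_l/\omega_l$.*

We speak of *converged* matrices if all $s_l=0$.

Let $\delta_l\le1/4$ and $f\in H_l$. By Lemma 4,

$$\gamma^{2n_l}\mathrm{sd}_l(f)^2\le|f|_{n_l}^2+\|Q_lS_lf\|^2\le2|f|_{n_l}^2.\tag{7}$$

Put $F_l=\gamma^{n_l}\hat P_l$. Then $(F_l-S_l)f=\gamma^{n_l}(\hat P_l-P_l)f-Q_lS_lf$, and therefore

$$[(F_l-S_l)f]_l\le\varepsilon_l|f|_{n_l}.\tag{8}$$

**Lemma 7** *Let $\varepsilon_l\le1/6$, $f\in H_l$ and $q_i=(F_l-S_l)F_l^if$. Then for all $j$*

$$\Big(\sum_{i<j}[q_i]_l^2\Big)^{1/2}\le2\varepsilon_l|f|_{jn_l},\qquad\|F_l^jf-S_l^jf\|\le4\varepsilon_l|f|_{jn_l}.$$

*Proof.* Use Lemma 5 with $x_i=F_l^if$. By (8) and part (b), $R\le\varepsilon_l(|f|_{jn_l}+3R)$. This gives the first bound, and part (a) gives the second. ∎

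The basic inequality also bounds the sampling errors. Let $\mathcal G$ be the event that each $A\in\Omega_l$ starts at least $\pi(A)M_l/2$ of the pairs on grid $l$, for every $l$, and that each $(A,u)\in\Omega_k\times U$ occurs at least $\pi(A)M/(2|U|)$ times.

**Proposition 8** *Let the trajectory be stationary. If it is ergodic, then $s_l\to0$ almost surely as $M\to\infty$. If $\delta_l\le1/4$, then, with $\Omega_{k+1}:=\Omega_k$,*

$$\mathbb E\big[s_l^2\,1_{\mathcal G}\big]\le C\,\frac{|U|^2\,|\Omega_{l+1}|}{\pi_lM_l}.$$

*Proof.* If $\mathrm{sd}_l(f)=0$, then $f$ is constant on the support of each row of $P_l$. The errors of the transition matrices therefore vanish on such $f$ almost surely. The first claim now follows from the ergodic theorem, since the spaces have finite dimension.

For the second claim put $Y_i=X_{in_l}$. Let $\psi_i$ be a fixed bounded function of the $i$-th pair, and of $u_i$ if $l=k$. Suppose that $\phi(x)=\mathbb E[\psi_0\mid Y_0=x]$ satisfies $\Pi_l\phi=0$. Take $\gamma=1$ for the moment, and let $x_j=\sum_{i<j}S_l^i\phi$. The Doob martingale of $\sum\phi(Y_i)$ gives

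$$\mathbb E\Big(\sum_{i<M_l}\phi(Y_i)\Big)^2=\|x_{M_l}\|^2+\sum_{j<M_l}|x_j|_{n_l}^2\le6M_l\|\phi\|^2 .$$

The last step is (6), whose proof holds for $\gamma=1$ with $[q]=\|q\|$ when $\Pi_lq=0$. The terms $\psi_i-\phi(Y_i)$ are martingale differences. Hence $\mathbb E(\sum\psi_i)^2\le14M_l\,\mathbb E\psi_0^2$.

Apply this with $\psi_0$ equal to each of

$$1_A(Y_0)\big(f(Y_1)-P_lf(A)\big),\qquad 1_A(Y_0)\,Q_lf(Y_0),\qquad 1_A(Y_0)1_{\{u_0=u\}}\big(f(Y_1)-P^uf(A)\big).$$

Dividing $\sum\psi_i$ by the corresponding count gives the three errors of Definition 6 at the cell $A$. The sums of $\mathbb E\psi_0^2$ over $A$, and over $u$ in the third case, are at most $\mathrm{sd}_l(f)^2$, $\|f\|^2$ and $\mathrm{sd}_k(f)^2$.

So for normalized $f$, each squared error norm times $1_{\mathcal G}$ has mean at most $56|U|^2/(\pi_lM_l)$. In the third case this holds for the sum over $u$. Summing over an orthonormal basis for the relevant seminorm bounds the Hilbert–Schmidt norms, and these dominate the operator norms. ∎

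## 5 Application of Multi-Grid Techniques

We solve $v=F_lv+f$ on $H_l$. One sweep of value iteration is $\Phi v=F_lv+f$. The cycle $\mathrm{MG}(l,v,f)$ is as follows, with $m=m_l$.

---

0. **if** $l=0$, **return** the exact solution
1. **smooth** $v:=\Phi^mv$
2. **restrict** $f':=\hat\Pi_{l-1}(\Phi^mv-v)$
3. set $v':=0$ and **apply** $v':=\mathrm{MG}(l-1,v',f')$ once (V-cycle) or twice (W-cycle)
4. **correct** $v:=v+v'$
5. **return** $\frac1m\sum_{i=0}^{m-1}\Phi^iv$

---

The defect in step 2 covers one sampling time of the coarser grid. Prolongation is the inclusion $H_{l-1}\subset H_l$. The cycle acts on the error by a linear map $E_l$. Put

$$\varepsilon=\sum_{l=0}^k\varepsilon_l\ \text{ for the V-cycle},\qquad\varepsilon=\max_{0\le l\le k}\varepsilon_l\ \text{ for the W-cycle}.$$

**Theorem 9** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K$ be any Markov kernel with invariant probability measure $\pi$, let $\gamma\in(0,1)$, and let the nested grids satisfy (3). If $\varepsilon\le c_0$, then*

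$$\|E_ke\|_k\le C_0\,\varepsilon\,\|e\|_k\qquad\text{for all }e\in H_k.$$

For converged matrices $\varepsilon$ does not depend on $\gamma$.

*Proof.* We take $c_0\le1/12$ and write $\eta_l=\varepsilon_l+\varepsilon_{l-1}$.

*Step 1: the coarse-grid correction.* Omit the index $l$ and mark the objects of grid $l-1$ by a prime, so that $S'=S^m$. Let $e\in H_l$ be the exact solution minus $v$. After smoothing, the error is $\tilde e=F^me$ and the defect is $y=\tilde e-F^m\tilde e$. The exact coarse solution satisfies $e_c=F'e_c+\hat\Pi'y$. With $w=\tilde e-e_c$ we claim

$$\|w\|_{l-1}+\|e_c-S'e\|_{l-1}\le C\eta_l\|e\|_{l-1}.\tag{9}$$

Substitution gives $(I-S')w=z+q'$, where

$$z=(F^m-S^m)\tilde e,\qquad q'=(I-\hat\Pi')y+(S'-F')e_c .$$

Put $\Lambda=\sqrt{n'}\,\|e\|_{l-1}$. By (4), $|e|_{n'}$, $|S'e|_{n'}$ and $|e|_{2n'}$ are at most $\sqrt2\Lambda$. Lemma 7 gives

$$\|\tilde e-S'e\|+\|F^m\tilde e-S'^2e\|\le C\varepsilon_l\Lambda.\tag{10}$$

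Thus $|\tilde e|_{n'}\le C\Lambda$. Applying Lemma 4 on the coarse grid to $e$ and to $S'e$, we also get $\|Q'y\|\le C\eta_l\Lambda$.

Since $(I-\hat\Pi')y=Q'y-(\hat\Pi'-\Pi')Q'y$, we have $[(I-\hat\Pi')y]_{l-1}\le2\|Q'y\|$. Now (8), applied to $e_c=\tilde e-w$, gives

$$[q']_{l-1}\le C\eta_l\Lambda+\varepsilon_{l-1}\sqrt{n'}\,\|w\|_{l-1}.$$

Split $w=w_1+w_2$, where $w_1=S'w_1+z$ and $w_2=S'w_2+q'$. Lemma 5(c) on the coarse grid, with $j=1$, gives

$$\|w_2\|_{l-1}\le6[q']_{l-1}/\sqrt{n'}\le C\eta_l\|e\|_{l-1}+\tfrac12\|w\|_{l-1}.$$

Next, $z=\sum_{i<m}S^{m-1-i}q_{m+i}$ with $q_i=(F-S)F^ie$. So the recursion $x_{i+1}=Sx_i+q_{m+i}$, started at $w_1$, returns to $w_1$ after $m$ steps. Lemma 5(c) on the fine grid and Lemma 7 give $|w_1|_{pn'}\le C\varepsilon_l\sqrt p\,\Lambda$ for all $p$. This means $\|w_1\|_{l-1}\le C\varepsilon_l\|e\|_{l-1}$.

Adding the two bounds proves (9) for $w$. The bound for $e_c-S'e$ follows from (10) and (5).

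*Step 2: stability of the transfers.* For $t\le4n_l$ we have $|T_tv|^2_{jn_l}\le|v|^2_{(j+4)n_l}\le5jn_l\|v\|_l^2$. Hence

$$\|T_tv\|_l\le3\|v\|_l\qquad(t\le4n_l).\tag{11}$$

Let $\bar S_l=\frac1{m_l}\sum_{i<m_l}S_l^i$, and define $\bar F_l$ likewise. For $1\le l\le j\le k$,

$$\bar S:=\bar S_j\cdots\bar S_l=\frac1p\sum_{i<p}S_j^i,\qquad p=n_{l-1}/n_j .$$

For an integer $t\ge1$, convexity, (4) and (5) give

$$|\bar Sv|_{tn_j}^2\le\frac1p\sum_{i<p}\ \sum_{i'=i}^{i+t-1}|S_j^{i'}v|_{n_j}^2\le\frac{\min(t,p)}p\,|v|^2_{(t+p)n_j}\le\frac{\min(t,p)(t+2p)}p\,n_j\|v\|_{l-1}^2 .$$

The last fraction is at most $3t$. Therefore, however many grids are crossed,

$$\|\bar S_j\cdots\bar S_lv\|_j\le2\|v\|_{l-1}.\tag{12}$$

Lemma 7, (5) and $m_l\le4$ also give

$$\|(\bar F_l-\bar S_l)v\|_l\le8\varepsilon_l\|v\|_{l-1},\qquad v\in H_l.\tag{13}$$

*Step 3: the W-cycle.* Here $E_le=\bar F_l(w+E_{l-1}^2e_c)$. Let $\theta_l$ be the operator norm of $E_l$ for $\|\cdot\|_l$. By (9) and (11)–(13),

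$$\theta_l\le C(\varepsilon+\theta_{l-1}^2),\qquad\theta_0=0 .$$

If $4C^2\varepsilon\le1$, induction gives $\theta_l\le2C\varepsilon$.

*Step 4: the V-cycle.* Put $e_k=e$. Let $e_{l-1}$ and $w_l$ be the vectors $e_c$ and $w$ that Step 1 produces from $e_l$. Write $e_{l-1}=S_{l-1}e_l+y_l$. Then

$$e_l=S_l\cdots S_{k-1}e+\sum_{j>l}S_l\cdots S_{j-2}\,y_j,$$

where empty products are $I$. By (3), each product is some $T_t$ with $t\le4n_l$. For $Z=\max_l\|e_l\|_l$, we get from (5), (9) and (11) that $Z\le3\|e\|_k+C\varepsilon Z$. If $c_0$ is small, then $Z\le6\|e\|_k$, and (9) gives

$$\sum_l\|w_l\|_{l-1}\le C\varepsilon\|e\|_k .$$

The errors on the way up, $e_l^+=E_le_l$, satisfy $e_0^+=0$ and $e_l^+=\bar F_l(w_l+e_{l-1}^+)$. With $y_l^+=(\bar F_l-\bar S_l)(w_l+e^+_{l-1})$ this becomes

$$e_j^+=\sum_{l=1}^j\big(\bar S_j\cdots\bar S_l\,w_l+\bar S_j\cdots\bar S_{l+1}\,y_l^+\big).$$

For $Z^+=\max_j\|e_j^+\|_j$, we get from (12) and (13) that $Z^+\le C\varepsilon\|e\|_k+16\varepsilon Z^+$. For small $c_0$ this proves the theorem. ∎

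Step 3 is the classical W-cycle argument (Hackbusch [5], 1985). Compressed powers of a transition matrix were used for policy evaluation by Maggioni, Mahadevan ([6], 2006). Cohen et al. ([7], 2017) solve linear systems for a given directed graph in almost linear time by squaring and sparsification.

The form $\|f\|^2-\|Sf\|^2$ underlies the singular value approximation of Ahmadinejad et al. ([8], 2023). Lemma 7 is a version of their result that such approximations survive taking powers. Their squaring solver is proved for normal matrices and keeps all the states. Theorem 9 reduces the number of states and needs no normality.

For nonsymmetric algebraic multi-grid, Manteuffel, Southworth ([9], 2019) and Nabben, Rooch ([10], 2026) prove convergence under approximation or compatibility hypotheses on the transfer operators. Here the transfers are plain cell averages, and their required properties follow from the overlap condition.

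## 6 Solution of the Bellman Equation

Let $V^*\in H_k$ solve the observed Bellman equation

$$V=\mathcal BV:=\min_{u\in U}\{\rho^u+\bar\gamma\hat P^uV\}.\tag{14}$$

For a small absolute constant $c_1$ put

$$\lambda=c_1/n_0,\qquad\gamma=(1-\lambda)\bar\gamma,\qquad\vartheta=1-\bar\gamma^{\,n_0}.$$

In this section the cycles, norms and defects are formed with this $\gamma$. Define $\mathcal N(W)=(1-\lambda)\mathcal BW-F_kW$.

---

0. **choose** any $V_0\in H_k$
1. **for** $i=0,1,2,\dots$ **do** {
2. &emsp; $W:=V_i$
3. &emsp; **repeat** $J$ times $\;W:=\mathrm{MG}\big(k,W,\lambda V_i+\mathcal N(W)\big)$
4. &emsp; $V_{i+1}:=W$ }

---

**Theorem 10** *There are absolute constants $c_1,C_1>0$ with the following property. Let the nested grids satisfy (3), and assume*

$$\varepsilon\le c_1,\qquad n_0\chi^2\le c_1^2,\qquad J\ge\log_2\frac{C_1}{\vartheta\sqrt{\pi_0}} .$$

*Then for all costs $\rho^u$ and every $V_0\in H_k$,*

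$$\|V_i-V^*\|_k\le\frac{C_1}{\sqrt{\pi_0}}\Big(1-\frac\vartheta4\Big)^i\|V_0-V^*\|_k .$$

*If $V_0=0$, then also $\|V_i-V^*\|\le(1-\vartheta/4)^i\,\bar V$, where $\bar V=\max_u\|\rho^u\|_\infty/(1-\bar\gamma)$.*

The rate and the bound on $J$ involve only the coarsest grid. The minimizing control need not be unique.

*Proof.* Put $\kappa=1-\gamma=\lambda+(1-\lambda)(1-\bar\gamma)$. Then $\lambda\le\kappa\le\omega_k^2\le2\kappa$, and $\|f\|\le\|f\|_k/\sqrt\kappa$ by (4).

*Step 1: the linear solution operator.* Let $G=(I-F_k)^{-1}$, $f\in H_k$ and $w=Gf$. By (8), $w=S_kw+q$ with

$$[q]_k\le\varepsilon_k\|w\|_k+\|f\|/\sqrt\kappa .$$

Lemma 5(c) gives $\|w\|_k\le6[q]_k$. Hence $[q]_k\le2\|f\|/\sqrt\kappa$ if $c_1\le1/12$.

Lemma 5(a), applied to $n_0$ steps of the constant sequence $w$, gives $\|w-S_0w\|\le2\sqrt{n_0}\,[q]_k$. Lemma 4 gives $\|Q_0S_0w\|\le\sqrt{n_0}\,\|w\|_k$. Therefore

$$\|Gf\|_k\le12\|f\|/\sqrt\kappa,\qquad\|Q_0Gf\|\le16\sqrt{n_0/\kappa}\,\|f\|.\tag{15}$$

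*Step 2: the inner iteration.* For $D=W-W'$ we have, in every cell,

$$|\mathcal N(W)-\mathcal N(W')|\le\gamma\max_u|(\hat P^u-\hat P_k)D| .$$

The $\chi^2$-divergence is jointly convex and does not increase when states are merged. So each row of $P^u$ has divergence at most $\chi^2$ from the same row of $P_k$. By Cauchy–Schwarz, $\|\max_u|(P^u-P_k)D|\|\le\chi\,\mathrm{sd}_k(D)$.

We have $\chi^2\le c_1\kappa$ and $2s_k\le c_1\sqrt{2\kappa}$. With (7) and $c_1$ small,

$$\|\mathcal N(W)-\mathcal N(W')\|\le\sqrt2(\chi+2s_k)\|D\|_k\le\frac{\sqrt\kappa}{96}\|D\|_k.\tag{16}$$

Thus $G\mathcal N$ has Lipschitz constant at most $1/8$ for $\|\cdot\|_k$. Let $\mathcal RV$ be the unique solution of

$$W=G(\lambda V+\mathcal N(W)),\qquad\text{equivalently}\qquad W=\lambda V+(1-\lambda)\mathcal BW.\tag{17}$$

By Theorem 9 the cycle contracts by $1/8$ if $c_1$ is small. Each inner step therefore multiplies $\|W-\mathcal RV_i\|_k$ by at most $\frac18+\frac18\cdot\frac98<\frac12$.

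*Step 3: the outer map.* Clearly $\mathcal RV^*=V^*$. The second form of (17) shows that $\mathcal R$ contracts the maximum norm by $\lambda/\kappa$. We have $\lambda/\kappa\le1-\vartheta/2$, because

$$(1-\lambda/\kappa)^{-1}\le1+\frac{2\lambda}{1-\bar\gamma}\le1+\frac1{n_0(1-\bar\gamma)}\le\frac2\vartheta .$$

Passing from $\|\cdot\|_k$ to the maximum norm would cost a factor that depends on the finest grid. We avoid this by using a mixed norm.

Let $D=\mathcal RV-\mathcal RV'$. Then $D=Gf$, where $\|f\|\le\lambda\|V-V'\|+\|f\|/8$ by (15) and (16). So $\|f\|\le2\lambda\|V-V'\|$. If $32\sqrt{c_1}\le1/4$, then (15) gives

$$\|D\|\le\|D\|_k/\sqrt\kappa\le24\|V-V'\|,\qquad\|Q_0D\|\le\tfrac14\|V-V'\|.\tag{18}$$

Put $L=96/\sqrt{\pi_0}$ and

$$\|f\|_*=\min\{\|g\|_\infty+L\|z\|:\ f=g+z,\ g,z\in H_k\}.$$

Then $\|f\|\le\|f\|_*\le\min(\|f\|_\infty,L\|f\|)$. Take an optimal splitting $V-V^*=g+z$ and let $D=\mathcal RV-\mathcal R(V^*+g)$. We have

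$$\mathcal RV-V^*=\big(\mathcal R(V^*+g)-V^*\big)+\Pi_0D+Q_0D .$$

The first term has maximum norm at most $(1-\vartheta/2)\|g\|_\infty$. By (18),

$$\|\Pi_0D\|_\infty\le\|D\|/\sqrt{\pi_0}\le L\|z\|/4,\qquad L\|Q_0D\|\le L\|z\|/4 .$$

Since $1-\vartheta/2\ge1/2$, it follows that

$$\|\mathcal RV-V^*\|_*\le(1-\vartheta/2)\|V-V^*\|_*.\tag{19}$$

*Step 4: the inexact iteration.* Put

$$x_i=\|V_i-V^*\|_*,\qquad y_i=\|V_i-V^*\|_k/\sqrt\kappa,\qquad Z_i=\max(x_i,y_i/48).$$

By Step 2 and (18),

$$\zeta_i:=\|V_{i+1}-\mathcal RV_i\|_k/\sqrt\kappa\le2^{-J}(y_i+24x_i)\le72\cdot2^{-J}Z_i .$$

For $C_1=288\cdot96$ this gives $L\zeta_i\le\vartheta Z_i/4$. By (19) and (18),

$$x_{i+1}\le(1-\vartheta/2)x_i+L\zeta_i,\qquad y_{i+1}\le24x_i+\zeta_i\le25Z_i .$$

Hence $Z_{i+1}\le(1-\vartheta/4)Z_i$. The first claim follows from $Z_0\le Ly_0$.

Now let $V_0=0$. Then $x_0\le\|V^*\|_\infty\le\bar V$. Also $V^*=Gf$ with $f=\lambda V^*+\mathcal N(V^*)$, and (15), (16) give $\|f\|\le2\kappa\bar V+\|f\|/8$. So $y_0\le36\bar V$ and $Z_0\le\bar V$, which proves the second claim. ∎

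For diffusions we consider two sequences of sampling times:

$$\text{(I)}\quad\Delta t_l=2^{-\lceil l/2\rceil}\Delta t_0,\qquad\qquad\text{(II)}\quad\Delta t_l=4^{-l}\Delta t_0 .$$

Sequence (I) is the one proposed in [1].

**Corollary 11** *Assume (1) and (2). There is $c_*>0$, depending only on $d,\nu,B$, such that the following holds when $\Delta t_0\le c_*$ and $h_0^2\le c_*\Delta t_0$. Use V-cycles with (I) or W-cycles with (II).*

*For every $k$, Theorem 10 applies to the converged matrices. Almost surely it also applies to the matrices counted along a stationary trajectory, from some observation time on, which may depend on $k$. The outer rate is $1-(1-e^{-\beta\Delta t_0})/4$. For $V_0=0$ and $0<\eta\le1/2$, the accuracy*

$$\|V_i-V^*\|\le\eta\,\|r\|_\infty/\beta$$

*is reached after $O(\log(1/\eta))$ cycles. The constant depends only on $d,\nu,B,\beta,h_0,\Delta t_0$.*

*Proof.* We have $h_l^2/\Delta t_l\le2^{-l}c_*$ for (I), and $h_l^2/\Delta t_l\le c_*$ for (II). By Proposition 3, a small $c_*$ gives $\varepsilon\le c_1/2$ for converged matrices, and $n_0\chi^2\le C_*\Delta t_0\le c_1^2$. The lower bound on $\pi_0$ allows $J$ to be chosen independently of $k$. Proposition 8 covers the counted matrices. Finally, $|\rho^u|\le(1-\bar\gamma)\|r\|_\infty/\beta$. ∎

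A visit to grid $l\ge1$ takes at most eleven products with $\hat P_l$. The converged matrices may be truncated, as in [1]. Suppose that mass at most $\theta\le1/2$ is removed from each row, and the row is renormalized. The new row has $\chi^2$-divergence at most $2\theta$ from the old one, so $s_l^2\le2|U|\theta$.

The increments of (1) have Gaussian tails, and $\omega_l^2\ge1-e^{-2\beta\Delta t_l}$. A truncation radius of order $\sqrt{(l+1)\Delta t_l}$ therefore keeps $\varepsilon\le c_1$. For (II), $d\ge2$ and $N=|\Omega_k|$, the truncated Bellman equation is then solved to the above accuracy in

$$O\big(N(\log N)^{d/2}\log(1/\eta)\big)$$

operations, once the matrices are given. Here the constant also depends on $|U|$.

Multi-grid methods for Hamilton–Jacobi–Bellman equations were developed by Hoppe ([11], 1986), Bloß, Hoppe ([12], 1989), Akian ([13], 1990) and Han, Wan ([14], 2013). They treat difference schemes with known coefficients. Chow, Tsitsiklis ([15], 1991) refine the grid at a fixed time step. Our iteration differs from the method of [12] used in [1], since it minimizes over controls only on the finest grid.

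The reduced-discount problem (17) is of the kind studied by Efroni et al. ([16], 2018). Mou ([17], 2026) uses ellipticity to control Bellman operators in a Sobolev norm, under regularity assumptions on the coefficients. Estimate (16) plays the same role here.

## 7 Examples

**Two servers.** The queuing problem of [1] has $\sigma=I$ and bounded drift on the unit square. Model the rejection of excess data by normal reflection. The process is then the image, under folding, of a diffusion with bounded measurable drift on a torus of side 2. Folding increases neither total variation distance nor $\chi^2$-divergence. So the bounds of Proposition 3 hold, and Theorem 10 applies under conditions on $h_0,\Delta t_0$ of the form in Corollary 11.

**Dominant convection.** Let $|U|=1$, let $\sigma>0$ be a scalar, and let $b$ have Lipschitz constant $\ell$. If $\xi$ starts at $x$, then $\xi(s)+(1-s/t)(y-x)$ starts at $y$ and ends at $\xi(t)$. Its drift differs from the one prescribed by (1) by at most $|x-y|(1/t+\ell)$. Girsanov's theorem and Pinsker's inequality give

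$$\delta_l\le\frac{\sqrt d\,h_l\,(1+\ell\Delta t_l)}{2\sigma\sqrt{\Delta t_l}} .$$

When these numbers are small enough, Theorem 9 applies with no further condition on the cell Péclet number $h_l\|b\|_\infty/\sigma^2$ or on the shape of the flow.

**Failure without overlap.** Take eight states with uniform $\pi$, and on both of two grids the same two cells of four states. Let $K$ exchange one state of the first cell with one state of the second, and fix the rest. Take $n_1=1$ and $n_0=2$. Here $\delta_0=\delta_1=1$. If $e=\pm1$ on the two cells, then $P_1e=e/2$ and $P_0e=e$. Therefore

$$E_1e=\frac{1+\gamma/2}2\cdot\frac{\gamma^2}4\Big(1-\frac{1-\gamma^2/4}{1-\gamma^2}\Big)e .$$

The factor is unbounded as $\gamma\to1$. So the overlap condition cannot simply be dropped, even for exact observed matrices.

## 8 Discussion

Matrices observed at longer sampling times are valid coarse-grid operators when the process forgets its position inside a cell within one sampling time. Under this condition neither symmetry nor smoothness is needed. For uniformly elliptic diffusions with controlled drift, the Bellman equation can then be solved in a number of cycles that does not grow under refinement.

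The theorems concern the solution of the observed equations. The discretization error is a separate question, treated in [1] and [2]. We have not optimized the absolute constants, and we do not expect the sample bound of Proposition 8 to be sharp. The nonlinear rate depends on $\beta$. Control of the diffusion matrix is not covered, because $\chi^2$ is then no longer of order $\tau$.
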